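# The Minimax Regret of Universal Linear Prediction in Arbitrarily Strong Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Order-$p$ linear prediction of $n\ge p$ samples of an individual sequence bounded by $A$ is studied. The predictor sees the sequence through i.i.d. zero-mean noise of known law and is scored on the clean samples. Known regret bounds grow with the noise power. We show that this dependence can be removed, and we determine at what cost. Against the best ridge-penalized linear predictor tuned to the clean sequence, the minimax expected regret, maximized over all noise laws of finite variance, is of order $A^2\min\{n,\sqrt{np\ln(ep)}\}$. For noise of finite Fisher information, we find the regret at every signal-to-noise ratio below $\sqrt{p/n}$, up to a factor depending only on the shape of the noise. We also treat the batch predictor fitted to the noisy data, for fixed $p$, large $n$ and bounded noise of a fixed, nearly Gaussian shape. Its worst case over noise variances of at least $A^2$ is of order $A^2\sqrt{np}$.

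***Index Terms*—** Prediction, least squares, noise, minimax regret, lower bound

## 1. INTRODUCTION

Suppose that the samples of a deterministic sequence with $|x[t]|\le A$ are to be predicted one at a time, under the accumulated loss $\ell_n(x,\hat x)=\sum_{t=1}^n(x[t]-\hat x[t])^2$. If the past is observed exactly, a sequential predictor can come within $O(pA^2\ln n)$ of the best penalized linear predictor of order $p$, and the logarithm is necessary [2, 3, 4].

Prediction of individual sequences from a noisy past was studied for binary sequences in [5]. Zeitler and Singer [1] considered real sequences and noise bounded by $A_v$. Their bound has leading term $p(A+A_v)^2\ln n$, and their competitor is the batch predictor fitted to the noisy data. They set aside as unfair a competitor fitted to the clean data. Kozat and Singer [6] later allowed the competitor to be tuned to the clean sequence.

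A bound of this form grows without limit as the noise increases, although the trivial predictor $\hat x=0$ never loses more than $nA^2$. In this paper, we ask for the best bound that does not depend on the noise at all. Against the competitor tuned to the clean sequence, the answer is of order $A^2\min\{n,\sqrt{np\ln(ep)}\}$. Hence the normalized regret can vanish uniformly over noise laws exactly when $p\ln(ep)=o(n)$. Against the competitor of [1], under the restrictions of Section 2.3, the factor $\ln(ep)$ disappears. All results concern expected regret, and the predictor may know the horizon and the noise law.

The rates resemble those for $\ell_1$-balls in estimation [7] and online regression [8], but they do not follow from them. The upper bounds of [8] scale with the largest regressor and observation, and the lower bounds choose the regressors freely. Here a single bounded sequence supplies both regressors and targets, and a predictor may exploit this nonlinearly. Our upper bound uses exponential weighting with a sparsity prior [9, 10] and Maurey's randomized rounding. Measuring a filter by the $\ell_1$-norm of its spectrum is an idea from adaptive denoising [11]. The lower bounds use the second moment method for mixtures [12]. For prediction in strong noise when the spectrum is known, see [13].

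## 2. MINIMAX REGRET BASED ON NOISY OBSERVATIONS

Let $1\le p\le n$. For $1-p\le t\le n$, let $|x[t]|\le A$ and $z[t]=x[t]+v[t]$, where the $v[t]$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. A sequential prediction $\hat x[t]$ is a function of the $z[s]$ with $s<t$. Put
$$\rho=A^2/\sigma^2,\qquad m=n/p .$$

The competitors are $\hat x_{\mathbf w}[t]=\mathbf w^T\mathbf z[t-1]$, with $\mathbf z[t-1]=[z[t-1],\dots,z[t-p]]^T$. As in [1], they are charged
$$J(\mathbf w)=\ell_n(x,\hat x_{\mathbf w})+\delta\|\mathbf w\|^2 .$$
We fix $\delta=A^2$ throughout. With $L(\mathbf w)=EJ(\mathbf w)$, the minimax regret is
$$R=\inf_{\hat x}\sup_x\Big\{E\,\ell_n(x,\hat x)-\min_{\mathbf w\in\mathbb R^p}L(\mathbf w)\Big\}.$$

Let $Z$ be the $n\times p$ matrix with rows $\mathbf z[t-1]^T$, let $X=EZ$, and let $\mathbf x=[x[1],\dots,x[n]]^T$. Then
$$L(\mathbf w)=\|\mathbf x-X\mathbf w\|^2+(n\sigma^2+\delta)\|\mathbf w\|^2=L(\mathbf w^\circ)+(\mathbf w-\mathbf w^\circ)^T\Sigma(\mathbf w-\mathbf w^\circ),\tag{1}$$
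where $\Sigma=X^TX+(n\sigma^2+\delta)I$ and $\mathbf w^\circ=\Sigma^{-1}X^T\mathbf x$. Since $L(\mathbf w^\circ)\le L(0)\le nA^2$, we have $\|\mathbf w^\circ\|^2\le\rho$.

Two upper bounds are available at once. The zero predictor has regret $\mathbf x^TX\Sigma^{-1}X^T\mathbf x$, so
$$R\le nA^2\min\{1,p\rho\}.\tag{2}$$
Next, the predictor of [2, 3, 4] with ridge parameter $\lambda$ satisfies, for all $z$ and $\mathbf w$,
$$\ell_n(z,\hat x)\le\ell_n(z,\hat x_{\mathbf w})+\lambda\|\mathbf w\|^2+\sum_t z[t]^2\chi_t .$$
Here $\chi_t\in[0,1]$ depends only on samples before $t$, and $\sum_t\chi_t\le p\ln(1+\|Z\|_F^2/(p\lambda))$ [3]. Take $\mathbf w=\mathbf w^\circ$ and $\lambda=\delta+p\sigma^2$. In expectation, both noisy losses exceed the clean ones by $n\sigma^2$. Jensen's inequality then gives
$$R\le pA^2+p(A^2+\sigma^2)\ln\Big(1+\frac{n(A^2+\sigma^2)}{A^2+p\sigma^2}\Big).\tag{3}$$

For the lower bounds, we assume that the noise has a density $f$ with $\sqrt f$ absolutely continuous and
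$$\kappa=4\sigma^2\int\big((\sqrt f)'\big)^2<\infty .$$
This is the variance times the Fisher information. It is invariant under scaling and is at least $1$, with equality for Gaussian noise. The bounded density $A_v^{-1}\cos^2(\pi v/2A_v)$ on $[-A_v,A_v]$ has $\kappa=\pi^2/3-2$.

### 2.1. Scalar Linear Prediction

We start with a lower bound whose competitor uses only one coefficient.

**Theorem 1.** *If $\rho\le1$ and $\kappa<\infty$, then for every $p\ge1$,*
$$R\ge\frac{\sigma^2}{216\,\kappa^3}\min\{n\rho^2,1\}.$$

For $p=1$ and $\sigma^2=A^2\sqrt n$, the theorem and (2) show that the regret is of order $A^2\sqrt n$. A bound that is logarithmic in $n$ must therefore depend on the noise level.

All our lower bounds use random two-level sequences. Fix $0<B\le A$ and define
$$f_\pm(z)=f(z\mp B),\qquad f_0=\frac{f_++f_-}{2},\qquad \phi=\frac{f_+-f_-}{f_++f_-},\qquad \eta=\int\phi^2f_0\in(0,1],$$
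with $\phi=0$ where $f_0=0$. Thus $f_\pm=f_0(1\pm\phi)$ and $\int\phi f_0=0$. Since $\phi^2f_0\le(\sqrt{f_+}-\sqrt{f_-})^2$, we have
$$\eta\le(2B)^2\int\big((\sqrt f)'\big)^2=\kappa B^2/\sigma^2.\tag{4}$$

**Lemma 1.** *Let $(\xi_t)_{t\in\mathcal T}$ be random signs and $\mathbf w$ a random vector, jointly independent of the noise. Let $x[t]=B\xi_t$ on $\mathcal T$ and $x[t]=0$ elsewhere. Put $\mu_t=E[\xi_t\mid z[s],\,s<t]$, and let $\xi'$ be an independent copy of $\xi$. Then*
$$R\ge E[L(0)-L(\mathbf w)]-B^2\sum_{t\in\mathcal T,\,t\ge1}E\mu_t^2,\tag{5}$$
$$\sum_{t\in\mathcal T}E\mu_t^2\le\frac3\eta\ln E\prod_{t\in\mathcal T}(1+\eta\xi_t\xi_t').\tag{6}$$

*Proof:* The supremum over $x$ is at least the average over $\xi$, and the conditional mean minimizes the average loss. This gives (5).

Let $P$ be the law of $(z[t])_{t\in\mathcal T}$, and let $P_0$ be the product law with marginals $f_0$. Under $P$, the density of $z[t]$ given the past is $f_0(1+\mu_t\phi)$. We have $(1+y)\ln(1+y)-y\ge y^2/3$ for $|y|\le1$, so the chain rule gives $D(P\|P_0)\ge(\eta/3)\sum E\mu_t^2$. On the other hand,
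$$D(P\|P_0)\le\ln E_{P_0}(dP/dP_0)^2=\ln E\prod_{t\in\mathcal T}(1+\eta\xi_t\xi'_t).\qquad\square$$

To prove Theorem 1, let $b=\lceil n/2\rceil$ and $\mathcal T=\{0,\dots,2b-1\}$. Take independent fair signs $\varepsilon,\xi_0,\xi_2,\dots$, and set $\xi_{2i+1}=\varepsilon\xi_{2i}$. Write $y=bB^4/\sigma^4$. For $\mathbf w=[\varepsilon\lambda,0,\dots,0]^T$,
$$E[L(0)-L(\mathbf w)]\ge2\lambda bB^2-3n\sigma^2\lambda^2,$$
which is at least $\sigma^2y/6$ for the best $\lambda$.

The expectation on the right of (6) equals $E(1+\varepsilon\varepsilon'\eta^2)^b\le\cosh(b\eta^2)\le e^{b^2\eta^4/2}$. By (4), the term subtracted in (5) is at most $\frac32\kappa^3\sigma^2y^2$. Choosing $B$ so that $y=\min\{b\rho^2,1/(18\kappa^3)\}$ yields $R\ge\sigma^2y/12$, which proves Theorem 1. $\square$

### 2.2. $P$th-order Linear Prediction

We now determine the dependence on the order. Define
$$\Lambda=\ln\Big(e+\frac{p}{n\rho^2}\Big),\qquad\tau=\sqrt{\frac{p\Lambda}{n}},\qquad\psi=\min\{1,\ p\rho,\ \tau\}.$$

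**Theorem 2.** *Let $\rho\le1$. There are an absolute constant $C$ and a constant $c_\kappa>0$, depending only on $\kappa$, such that:*

*(a) For every noise law, $R\le CnA^2\psi$.*

*(b) If $\kappa<\infty$ and $\rho\le\sqrt{p/n}$, then $R\ge c_\kappa nA^2\psi$.*

*(c) If $\kappa<\infty$ and $\rho\ge\sqrt{p/n}$, then $R\ge c_\kappa p\sigma^2$.*

The theorem places a threshold at $\rho=\sqrt{p/n}$. Above it, each coefficient costs at least a constant multiple of $\sigma^2$, and (3) is tight up to its logarithm. Below it, the regret is of order $nA^2\psi$, which can be an arbitrarily small fraction of $p\sigma^2$. Maximizing over the noise gives our main result.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all $1\le p\le n$,*
$$cA^2\min\{n,\sqrt{np\ln(ep)}\}\le\sup R\le CA^2\min\{n,\sqrt{np\ln(ep)}\}.$$
*The supremum may be taken over all zero-mean noise laws of finite variance, or over the bounded ones only.*

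*Proof:* Put $\psi^*=\min\{1,\sqrt{\ln(ep)/m}\}$. For the lower bound, take the $\cos^2$ density with $\rho=\psi^*/p$. Then $m\rho^2\le1/p$, so (b) applies. Also $\Lambda\ge\frac12\ln(ep)$, so $\psi\ge\psi^*/\sqrt2$.

For the upper bound, first let $\rho\le1$. Either $p\rho\le m^{-1/2}$, or $\Lambda\le\ln(e+p^2)\le2\ln(ep)$. In both cases $\psi\le\sqrt2\,\psi^*$, and (a) applies.

Now let $\rho>1$. By (2), we may assume $p\ln(ep)\le n$. Then (3) gives $R\le pA^2(1+2\ln(3m)+2\ln p)\le CA^2\sqrt{np\ln(ep)}$. $\square$

**The upper bound.** The noise forces the best competitor to be a combination of sinusoids with small total weight. Let $\mathbf a_1,\dots,\mathbf a_{16p}$ be the vectors $(\cos j\theta)_{j=1}^p$ and $(\sin j\theta)_{j=1}^p$, where $\theta$ runs over the $8p$ multiples of $2\pi/(8p)$ in $[0,2\pi)$.

**Lemma 2.** *Let $\rho\le1$. For every $x$ there are numbers $u_i^\circ$ and $d_i\ge0$ with*
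$$\mathbf w^\circ=\sum_iu_i^\circ\mathbf a_i,\qquad\sum_i|u^\circ_i|\le4\rho,\qquad\mathbf a_i^T\Sigma\mathbf a_i\le np\sigma^2(2+d_i),\qquad\sum_id_i\le8p\rho .$$

*Proof:* For any $\mathbf w$, let $W(\theta)=\sum_jw_je^{\mathrm ij\theta}$. Bernstein's inequality $\sup|W'|\le p\sup|W|$ shows that $\sup|W|$ is at most twice the maximum of $|W|$ on the grid. Hence $\sup|W|\le2\sqrt2\max_i|\mathbf w^T\mathbf a_i|$.

The residual $\mathbf e=\mathbf x-X\mathbf w^\circ$ satisfies $\|\mathbf e\|\le\sqrt nA$ and $(n\sigma^2+\delta)\mathbf w^\circ=X^T\mathbf e$. By Parseval's identity, $\|X\mathbf w\|\le\sqrt{2n}A\sup|W|$. Therefore
$$\mathbf w^T\mathbf w^\circ\le\frac{\|X\mathbf w\|\,\|\mathbf e\|}{n\sigma^2}\le4\rho\max_i|\mathbf w^T\mathbf a_i| .$$
By separation, $\mathbf w^\circ$ lies in the convex hull of the vectors $\pm4\rho\,\mathbf a_i$.

Finally, take $d_i=\|X\mathbf a_i\|^2/(np\sigma^2)$. The last two claims follow from $\|\mathbf a_i\|^2\le p$, $\sum_i\mathbf a_i\mathbf a_i^T=8pI$ and $\|X\|_F^2\le npA^2$. $\square$

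By (2), it suffices for (a) to prove $R\le CnA^2\tau$ when $\tau\le1$. If $\rho>m^{-1/4}$, then (3) gives
$$R\le pA^2\big(1+2m^{1/4}\ln(1+2m)\big)\le CpA^2\sqrt m\le CnA^2\tau .$$
We may thus assume $\rho^2\le m^{-1/2}\le\tau\le1$.

*Step 1: a bounded substitute for the target.* Let $\omega=A/\sigma^2$ and $\varphi=Ee^{\mathrm i\omega v[1]}$, so that $|\varphi-1|\le\rho/2\le1/2$. Set
$$y_t=\omega^{-1}\,\mathrm{Im}\big(e^{\mathrm i\omega z[t]}/\varphi\big),\qquad\bar x_t=Ey_t=\omega^{-1}\sin(\omega x[t]).$$
Then
$$|y_t|\le2\sigma^2/A,\qquad\operatorname{Var}y_t\le4\sigma^2,\qquad|\bar x_t|\le A,\qquad|\bar x_t-x[t]|\le\rho^2A/6 .$$

*Step 2: the predictor.* Put $h=\tau/p$ and $q=e^{-\Lambda}$. Under the prior $\pi$, the coordinates of $\mathbf u\in\mathbb R^{16p}$ are independent. Each is zero with probability $1-q$, and otherwise has density $e^{-|u|/h}/(2h)$.

Let $F_t(\mathbf u)$ be $\sum_iu_i\mathbf a_i^T\mathbf z[t-1]$ clipped to $[-A,A]$. With $\gamma=1/(32\sigma^2)$, define
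$$\pi_t(d\mathbf u)\propto\exp\Big(-\gamma\sum_{s=1}^{t-1}(y_s-F_s(\mathbf u))^2\Big)\pi(d\mathbf u),\qquad\hat x[t]=\int F_t\,d\pi_t .$$

Let $\Delta_t=(y_t-\hat x[t])^2-(y_t-F_t)^2=(\hat x[t]-F_t)(\hat x[t]+F_t-2y_t)$, and let $V_t$ be the variance of $F_t$ under $\pi_t$. By Step 1,
$$|\Delta_t|\le12\sigma^2,\qquad\int\Delta_t\,d\pi_t=-V_t,\qquad E\Big[\int\Delta_t^2\,d\pi_t\,\Big|\,\text{past}\Big]\le32\sigma^2V_t .$$
Since $e^s\le1+s+s^2$ for $|s|\le1$, Jensen's inequality gives $E\ln\int e^{\gamma\Delta_t}d\pi_t\le0$.

These logarithms sum to $\ln\int e^{\gamma\sum_t\Delta_t}d\pi$. For any law $Q$, this is at least $\gamma\int\sum_t\Delta_t\,dQ-D(Q\|\pi)$. Hence, for nonrandom $Q$,
$$E\sum_t(\bar x_t-\hat x[t])^2\le\int E\sum_t(\bar x_t-F_t)^2\,dQ+32\sigma^2D(Q\|\pi).$$
Replacing $\bar x_t$ by $x[t]$ on both sides costs at most $nA^2\rho^2$. Removing the clipping can then only increase the right side. If $Q=\prod_iQ_i$ has means $u_i^\circ$, then by (1) and Lemma 2 the regret on $x$ is at most
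$$np\sigma^2\sum_i(2+d_i)\operatorname{Var}Q_i+32\sigma^2D(Q\|\pi)+nA^2\rho^2.\tag{7}$$

*Step 3: the choice of $Q$.* Let $k_i=|u_i^\circ|/h+d_i$, so that $\sum_ik_i\le12p\rho/\tau$.

- If $k_i\ge1$, let $Q_i$ be uniform on the interval with endpoints $u_i^\circ\pm h/\sqrt{1+d_i}$. Its divergence from the prior marginal is at most $\Lambda+\frac12\ln(1+d_i)+|u_i^\circ|/h+1\le3\Lambda k_i$.
- If $k_i<1$, let $Q_i$ be uniform between $0$ and $2h\operatorname{sgn}u_i^\circ$ with probability $|u_i^\circ|/h$, and zero otherwise. By convexity, its divergence is at most $2q+(\Lambda+1)k_i$.

In both cases $Q_i$ has mean $u_i^\circ$, and $(2+d_i)\operatorname{Var}Q_i\le4h^2k_i$. The first term of (7) is therefore at most $48nA^2\tau$. Using $\Lambda=m\tau^2$ and $q\le\sqrt q\le\rho\sqrt m$, we also get
$$D(Q\|\pi)\le36\Lambda p\rho/\tau+32pq\le68n\rho\tau .$$
Thus (7) is at most $2225\,nA^2\tau$, which proves (a).

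**The lower bound.** We hide $k$ tones among many candidate frequencies and redraw their amplitudes and phases in every block. A sine nonlinearity keeps the sequence bounded. The next lemma controls the intermodulation that this creates. It combines two known inequalities, as is done in [16].

**Lemma 3.** *Let $F$ be a smooth function of a standard Gaussian vector, with $EF=0$ and $\|\nabla^2F\|_{\rm op}\le1/2$ everywhere. Then $\ln Ee^F\le2E\|\nabla F\|^2$.*

*Proof:* For centered $F$, we have $Ee^F\le Ee^{\|\nabla F\|^2}$ [14]. For 1-Lipschitz $H$ and $0\le t<1/2$, we have $\ln Ee^{tH^2}\le tEH^2/(1-2t)$ [14, 15]. Take $H=2\|\nabla F\|$ and $t=1/4$. $\square$

Let $D_0=\lceil(25000\kappa)^2\rceil$ and $\alpha=D_0^{-1/4}$. We claim that for every integer $D\in[D_0,p/3]$,
$$R\ge c'_\kappa\,\sigma^2\,\frac pD\,\min\{m\rho^2D^2,\ m,\ \ln D\}.\tag{8}$$

*Step 1: the sequence.* Set
$$k=\lfloor p/(3D)\rfloor,\qquad N=2kD+1\le p,\qquad b=\lfloor n/N\rfloor,\qquad s=\alpha N/(2k)\ge\alpha D .$$
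Choose $B\le A$ so that
$$\vartheta:=\frac{sB^2}{\sigma^2}=\min\Big\{s\rho,\ \frac1{2\kappa},\ \frac1{4\kappa}\sqrt{\frac{\ln D}{b}}\Big\}.$$

Split the frequencies $2\pi i/N$, $1\le i\le kD$, into $k$ groups of size $D$. Form a set $S$ by choosing one from each group, uniformly and independently. On each of the $b$ consecutive blocks of length $N$ in $\mathcal T=\{1,\dots,bN\}$, let
$$g_t=\sqrt{\alpha/k}\sum_{\theta\in S}(G_\theta\cos\theta t+G'_\theta\sin\theta t),$$
with new independent standard Gaussian coefficients in each block. Given $g$, let the $\xi_t$ be independent signs with means $\sin g_t$.

Given $S$, the covariance $K$ of $g$ is block diagonal, and each block is $s$ times a projection of rank $2k$. Its entry at lag $j$ within a block is $\beta_j=(\alpha/k)\sum_{\theta\in S}\cos\theta j$. We will use
$$E[\sin g_t\sin g_u\mid S]=e^{-\alpha}\sinh K_{tu},\qquad E[\cos g_t\cos g_u\mid S]=e^{-\alpha}\cosh K_{tu}.$$

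*Step 2: the gain of the competitor.* Let $\boldsymbol\beta=[\beta_1,\dots,\beta_{kD},0,\dots,0]^T$ and $\mathbf w=\lambda\boldsymbol\beta$. Since $\sum_{j=0}^{N-1}\beta_j^2=\alpha s$ and $\beta_j=\beta_{N-j}$, we have $\|\boldsymbol\beta\|^2=(\alpha s-\alpha^2)/2\ge\alpha s/4$.

Given $S$, the mean of $\sum_tx[t]x[t-j]$ is $B^2b(N-j)e^{-\alpha}\sinh\beta_j$. The Gaussian Poincaré inequality gives $\operatorname{Cov}(\xi\mid S)\preceq(1+s)I$. For $\lambda\ge0$ it follows that
$$E[L(0)-L(\mathbf w)]\ge\big(\tfrac12\lambda B^2bN-4n\sigma^2\lambda^2\big)\|\boldsymbol\beta\|^2 .$$
Optimizing $\lambda$, and using $bN\ge n/2$ and $\alpha N=2ks$, we obtain
$$E[L(0)-L(\mathbf w)]\ge\sigma^2bk\vartheta^2/256.\tag{9}$$

*Step 3: the gain of any sequential predictor.* Let $(S',g',\xi')$ be an independent copy, with covariance $K'$. Given $S$ and $S'$,
$$E\prod_t(1+\eta\xi_t\xi_t')\le Ee^F,\qquad F=\eta\sum_t\sin g_t\sin g'_t .$$
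The Hessian of $\sin y\sin y'$ has norm at most $1$. As a function of the underlying standard Gaussians, $F$ is therefore centered and has Hessian norm at most $\eta s\le\kappa\vartheta\le1/2$. Moreover,
$$E\|\nabla F\|^2=\eta^2e^{-2\alpha}\sum_{t,u}\big(K_{tu}\cosh K_{tu}\sinh K'_{tu}+K'_{tu}\cosh K'_{tu}\sinh K_{tu}\big).$$

For $|y|,|y'|\le\alpha\le1$ we have $|y\cosh y\sinh y'-yy'|\le\alpha^2|yy'|$. Also $\sum K_{tu}K'_{tu}=2bs^2|S\cap S'|$ and $\|K\|_F^2=\|K'\|_F^2=2bs^2k$. Lemma 3 now gives
$$\ln Ee^F\le\nu\,(|S\cap S'|+\alpha^2k),\qquad\nu=8\eta^2bs^2\le8\kappa^2b\vartheta^2\le\tfrac12\ln D .$$

The overlap $|S\cap S'|$ is binomial with parameters $k$ and $1/D$. Hence
$$\ln Ee^{\nu|S\cap S'|}\le k(e^\nu-1)/D\le k\nu e^\nu/D\le k\nu\alpha^2 .$$
By (4) and (6), the term subtracted in (5) is at most
$$6B^2k\nu\alpha^2/\eta\le48\kappa\alpha^2\sigma^2bk\vartheta^2\le\sigma^2bk\vartheta^2/512 .$$
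With (9), this gives $R\ge\sigma^2bk\vartheta^2/512$. Since $k\ge p/(6D)$ and $b\ge m/2$, the claim (8) follows.

*Step 4: the choice of $D$.* Suppose first that $p\ge3D_0$. Taking $D=D_0$ in (8) proves (c).

For (b), let $D^*=\psi/\rho$, which lies in $[1,p]$. Take $D=\max\{D_0,\lfloor D^*/3\rfloor\}$, so that $D^*/6\le D\le D_0D^*$. From $m\psi^2\le\Lambda=\ln(e+D^{*2}/(m\psi^2))$ we get $m\psi^2\le\ln(e+D^{*2})$. Each entry of the minimum in (8) is thus at least a constant times $m\psi^2$. This gives $R\ge c_\kappa\sigma^2(p/D^*)m\psi^2=c_\kappa nA^2\psi$.

If $p<3D_0$, both parts follow from Theorem 1. For (b), note that $nA^2\psi\le p\sigma^2n\rho^2\le p^2\sigma^2\min\{n\rho^2,1\}$. This proves Theorem 2. $\square$

### 2.3. Results for the Batch Predictors

We return to the two batch predictors of [1]. The vector $\tilde{\mathbf w}^*$ minimizes $\ell_n(z,\hat x_{\mathbf w})+\delta\|\mathbf w\|^2$, and the "unfair" vector $\mathbf w_r^*$ minimizes $J(\mathbf w)$. Define $\tilde R$ and $R_r$ like $R$, with $\min L$ replaced by $EJ(\tilde{\mathbf w}^*)$ and $EJ(\mathbf w_r^*)$, respectively. Thus $\tilde R$ is the minimax expected value of the regret studied in [1].

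**Theorem 3.** *Fix $p$ and a bounded law with mean zero and variance one, and let the noise have this law scaled by $\sigma$. As $n\to\infty$, uniformly in $\sigma\ge A$,*
$$R_r=R+O(A^2),\qquad\tilde R=R-(1+o(1))\,p\sigma^2+O(A^2),\tag{10}$$
*where the error terms depend on $p$ and the law. Moreover, there are absolute constants $c,C,\epsilon_0>0$ such that, for all sufficiently large $n$:*

*(a) $\tilde R\le-p\sigma^2/2$ whenever $\rho\le c\sqrt{p/n}$.*

*(b) $\sup_{\sigma\ge A}\tilde R\le CA^2\sqrt{np}$.*

*(c) If $\kappa\le1+\epsilon_0$, then $\sup_{\sigma\ge A}\tilde R\ge cA^2\sqrt{np}$.*

By (a), in strong noise one sequential predictor beats the batch predictor of [1] in expectation on every sequence. A Gaussian density with a sufficiently wide smooth cutoff satisfies the condition in (c). For such noise, passing to the "unfair" competitor multiplies the worst-case regret by a factor of order $\sqrt{\ln(ep)}$.

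To prove (10), let $G=Z^TZ+\delta I$, so that $EG=\Sigma$. Put $\mathbf M=\sum_tv[t]\mathbf z[t-1]$ and $\mathbf U=Z^T\mathbf x-G\mathbf w^\circ$. Completing the square gives
$$J(\tilde{\mathbf w}^*)-J(\mathbf w_r^*)=\mathbf M^TG^{-1}\mathbf M,\qquad J(\mathbf w^\circ)-J(\mathbf w_r^*)=\mathbf U^TG^{-1}\mathbf U .$$

Each entry of $G-\Sigma$ is a sum of $n$ centered $p$-dependent terms of size $O(\sigma^2)$. Hoeffding's inequality, applied to $p+1$ subsums of independent terms, gives $\|G-\Sigma\|\le n^{2/3}\sigma^2$ outside an event of probability $O(n^{-2})$. Outside that event, $G^{-1}$ and $\Sigma^{-1}$ agree as quadratic forms up to a factor $1+O(n^{-1/3})$. The event itself is negligible: $\mathbf M^TG^{-1}\mathbf M$ and $\mathbf M^T\Sigma^{-1}\mathbf M$ are always $O(n\sigma^2)$, and $\mathbf U^TG^{-1}\mathbf U\le J(\mathbf w^\circ)=O(nA^2)$.

Now $E\mathbf M\mathbf M^T=\sigma^2(\Sigma-\delta I)$, so $E\,\mathbf M^TG^{-1}\mathbf M=(1+o(1))p\sigma^2$. Since $\|\mathbf w^\circ\|\le A/\sigma$, the vector $\mathbf U$ is a sum of $n$ centered $p$-dependent terms of size $O(A\sigma)$. Hence $E\,\mathbf U^TG^{-1}\mathbf U=O(A^2)$. These estimates are uniform in $x$, which proves (10).

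With $u=\rho\sqrt m$, Theorem 2(a) gives
$$R\le Cp\sigma^2u\sqrt{\ln(e+u^{-2})}=CA^2\sqrt{np\ln(e+u^{-2})}.$$
This is at most $p\sigma^2/4$ when $u$ is below a small absolute constant, and at most a constant times $A^2\sqrt{np}$ otherwise. Parts (a) and (b) now follow from (10).

For (c), take $\rho=\sqrt{Tp/n}$, with an absolute constant $T\ge1$ chosen below. We show that $R\ge(3-o(1))p\sigma^2$.

*Step 1: the sequence.* Let $\boldsymbol\beta$ be uniform on
$$\mathcal C=\Big\{\boldsymbol\beta\in\mathbb R^p:\ \Big|2\sum_j\beta_j\cos j\theta\Big|\le1\text{ for all }\theta\Big\}.$$
We need the classical estimate $\operatorname{vol}\mathcal C\ge(c_0/p)^{p/2}$, with $c_0>0$ absolute. To see it, draw $\boldsymbol\beta$ from $N(0,I/(16p))$. At each of the $8p$ grid points, the polynomial has modulus at most $1/2$ with probability above $1/2$. For a centered Gaussian vector, an intersection of symmetric slabs has probability at least the product of their probabilities [17]. By the grid bound in Lemma 2, $\mathcal C$ thus has probability at least $2^{-8p}$. The density is at most $(8p/\pi)^{p/2}$, and the estimate follows.

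Given $\boldsymbol\beta\in\mathcal C$, let $g$ be a centered stationary Gaussian sequence with spectral density $1+2\sum_j\beta_j\cos j\theta$. Given $g$, let the $\xi_t$ be independent signs with means $\frac12\sin g_t$. Set $x[t]=A\xi_t$ for all $t$, so that $B=A$.

Given $\boldsymbol\beta$, the signs are centered and $p$-dependent, with correlations $r_j=\sinh(\beta_j)/(4e)$ and $\|\mathbf r\|\le1$. Taking $\mathbf w=\rho\mathbf r$ in (1) gives
$$E[L(0)-L(\mathbf w)]=n\rho A^2\big(E\|\mathbf r\|^2-o(1)\big).\tag{11}$$

*Step 2: prediction when $\boldsymbol\beta$ is known.* Let $\mu_t^\beta=E[\xi_t\mid\boldsymbol\beta,\,z[s],\,s<t]$. We claim that, uniformly in $t\ge1$,
$$E(\mu_t^\beta)^2\le\kappa\rho\,E\|\mathbf r\|^2+o(\rho).\tag{12}$$

Condition on $\boldsymbol\beta$ and on the samples before $t-2p$. Write $\phi_s=\phi(z[s])$ for the remaining past samples, of which there are at most $2p$. By Bayes' rule, $\mu_t^\beta=\mathcal N/\mathcal D$. Here $\mathcal N$ and $\mathcal D$ are the conditional means of $\xi_t\prod_s(1+\xi_s\phi_s)$ and $\prod_s(1+\xi_s\phi_s)$, with the $\phi_s$ held fixed. The denominator $\mathcal D$ is also the density of these samples relative to the product law $P_0$.

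By $p$-dependence, the multilinear polynomial $\mathcal N$ has no constant term, and its linear part is $\sum_{j\le p}r_j\phi_{t-j}$. Its other coefficients are at most $1$ in modulus. Orthogonality of the monomials gives $E_{P_0}\mathcal N^2\le\eta\|\mathbf r\|^2+4^p\eta^2$. If all $|\phi_s|\le\epsilon$, then $\mathcal D\ge(1-\epsilon)^{2p}$. Each $z[s]$ has marginal density $f_0$, so
$$E(\mu_t^\beta)^2\le(1-\epsilon)^{-2p}\big(\eta E\|\mathbf r\|^2+4^p\eta^2\big)+2p\int_{|\phi|>\epsilon}f_0 .$$

The last integral is $o(\rho)$ for fixed $\epsilon\in(0,1)$. Indeed, rescale so that $\sigma=1$ and $A\to0$. The integral is at most $\epsilon^{-2}\int_{|\phi|>\epsilon}(\sqrt{f_+}-\sqrt{f_-})^2$. The quotient $(\sqrt{f_+}-\sqrt{f_-})/A$ converges in $L^2$ to $-2(\sqrt f)'$, which vanishes almost everywhere on $\{f=0\}$. On $\{f>0\}$ we have $\phi\to0$ pointwise, so dominated convergence applies. Using (4) and letting $\epsilon\to0$ proves (12).

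*Step 3: the cost of learning $\boldsymbol\beta$.* We have $E\mu_t^2=E(\mu_t^\beta)^2-E(\mu_t^\beta-\mu_t)^2$ and $n\rho A^2=Tp\sigma^2$. Thus (5), (11) and (12) give
$$R\ge A^2\sum_{t=1}^nE(\mu_t^\beta-\mu_t)^2-Tp\sigma^2\big(\kappa-1+o(1)\big).\tag{13}$$

Both conditional means lie in $[-\frac12,\frac12]$. The $\chi^2$-divergence of $f_0(1+\mu_t^\beta\phi)$ from $f_0(1+\mu_t\phi)$ is therefore at most $2\eta(\mu_t^\beta-\mu_t)^2$. The chain rule for mutual information, including the $p$ initial samples, yields
$$I(\boldsymbol\beta;z)\le2\eta\Big(p+\sum_{t=1}^nE(\mu_t^\beta-\mu_t)^2\Big).$$

Given $\boldsymbol\beta$, the sum $S_j=\sum_tz[t]z[t-j]$ has mean $nA^2r_j$ and variance $(1+o(1))n\sigma^4$. Since $\operatorname{arsinh}$ is 1-Lipschitz, the estimate $\operatorname{arsinh}(4eS_j/(nA^2))$ of $\beta_j$ has mean squared error at most $120/(Tp)$ for large $n$. The Gaussian maximum entropy bound gives
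$$I(\boldsymbol\beta;z)\ge\ln\operatorname{vol}\mathcal C-\frac p2\ln\frac{240\pi e}{Tp}\ge\frac p2\ln(c_1T),$$
with $c_1>0$ absolute. Substituting in (13) and using $\eta\le\kappa\rho$, we obtain
$$R\ge p\sigma^2\Big(\frac{\ln(c_1T)}{4\kappa}-T(\kappa-1)-o(1)\Big).$$

Choose $T$ with $\ln(c_1T)\ge32$, and set $\epsilon_0=1/T$. Then $R\ge(3-o(1))p\sigma^2$. For large $n$, (10) now gives $\tilde R\ge p\sigma^2=A^2\sqrt{np/T}$, which proves Theorem 3. $\square$

## 3. CONCLUSION

When the noise law is known, the regret of linear prediction from noisy samples can be bounded independently of the noise. Against the competitor tuned to the clean sequence, the best such bound is of order $A^2\min\{n,\sqrt{np\ln(ep)}\}$. Against the batch predictor of Zeitler and Singer, it is of order $A^2\sqrt{np}$ under the assumptions of Theorem 3.

Some questions are not settled here. Our mixture predictor is not claimed to be computationally efficient. Our bounds at a given noise level leave a logarithmic gap for $\sqrt{p/n}<\rho\le1$. The lower bounds require finite Fisher information, so they do not cover uniform noise.
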